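\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Kac}{\mathbb{K}_{\mathrm{ac}}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Eac}{\mathcal{E}_{\mathrm{ac}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\Qb}{\mathbf{Q}}
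\newcommand{\good}{\mathbf{good}}
\newcommand{\crit}[1]{\langle #1\rangle}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Exact Values of Time-Bounded Reachability in CTMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which real numbers are optimal time-bounded reachability probabilities of continuous-time Markov decision processes with rational rates, a rational time bound and timed policies.
For an initial state other than the target, they are exactly the numbers in $[0,1)$ that belong to a field $\K$, obtained from the rationals by repeatedly evaluating exponential polynomials at real zeros of exponential polynomials, all with algebraic exponents.
In particular, the optimal probability can be any rational number in $(0,1)$, which answers a question of Majumdar, Salamati and Soudjani.
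The construction is effective, and it shows that comparing the optimal probability with a rational threshold is Turing equivalent to zero testing in $\K$.
Hence the bounded continuous Skolem problem and the identity problem for real elementary constants both reduce to time-bounded reachability.
These results are unconditional.
Assuming Schanuel's conjecture, we also obtain a decision procedure that avoids the first-order theory of the exponential and sine functions, and we prove that non-zero optimal probabilities are transcendental when all generator matrices are diagonalizable.
\end{abstract}

\section{Introduction}

A continuous-time Markov decision process (CTMDP) moves between finitely many states after exponentially distributed delays, at rates that a controller selects.
A \emph{timed policy} makes this selection from the current state and the current time.
The \emph{time-bounded reachability problem} asks whether the best probability of reaching a state $\good$ within time $B$ exceeds a rational threshold.
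It is the basic query in model checking CTMDPs against stochastic temporal logics \cite{BHKH}.

The optimal probability can be approximated to any precision \cite{BS,FRSZ}, so the difficult case of the decision problem is equality with the threshold.
For continuous-time Markov chains, Aziz et al.\ \cite{Aziz} handle equality with the Lindemann--Weierstrass theorem.
For CTMDPs, Majumdar, Salamati and Soudjani \cite{MSS} proved decidability under Schanuel's conjecture.
Their work leaves three questions.

First, can equality occur at all, apart from the values $0$ and $1$?
They note that it cannot if a stationary policy is optimal, and they leave irrationality open in general.
A proof of irrationality would make the problem decidable by approximation alone.
Second, is the problem hard?
They reduce the bounded continuous Skolem problem \cite{Bell,COW} to the question of whether some stationary policy is optimal.
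That reduction produces no rational threshold, so it gives no lower bound for time-bounded reachability itself.
Third, their procedure uses a theorem of Macintyre and Wilkie on the reals with restricted exponential and sine.
They point out that no complete proof of that theorem had been published, and they ask for an argument that starts from Schanuel's conjecture.

We answer all three questions by finding the set of optimal probabilities.
Start from the rationals.
Take a real zero of an exponential polynomial with algebraic exponents whose coefficients are already available, adjoin the values of such exponential polynomials at that zero, and repeat.
We call the resulting field $\K$ the \emph{Skolem field}, and we call zero testing in $\K$ the \emph{iterated Skolem problem}.
It is not hard to see that optimal probabilities lie in $\K$.
Our main result is the converse.
For example, each of $1/2$, $1/\sqrt2$, $\log 2$, $\pi-e$ and $e^{-e}$ is exactly the optimal probability of some CTMDP with rational rates.

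The obstacle is that a CTMDP can add and maximize but cannot subtract.
One can represent a signed quantity as the difference between two states, as in \cite{AAOW,MSS}.
A threshold, however, sees only one of the two states, whose value contains a further transcendental term.
A second CTMDP built to cancel this term brings a new term of its own.

Our proof removes these terms in three steps.
First, we build one small CTMDP whose optimal probability contains a \emph{positive} power of $e$, which no Markov chain can produce.
Combining it with Markov chains gives a rational value.
Second, we observe that a policy switch contributes a critical value of an exponential polynomial.
Subtracting a large multiple of the square of the equation for the switch point turns any such critical value into a local maximum, without changing it.
So maximization produces these numbers with both signs, and the unwanted terms involve only earlier switch points and cancel by induction.
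This yields the value $\frac12+cx$ for any $x\in\K$ and small rational $c>0$.
Third, we amplify to the value $x$ by running many copies in parallel.

Skolem-type lower bounds are known for Markov chains \cite{AAOW}, discrete-time MDPs \cite{PB} and linear control systems \cite{DP}, and \cite{survey} surveys algorithms that depend on Schanuel's conjecture.
For CTMDPs we obtain an equivalence, so the upper and lower bounds meet.
We do not settle unconditional decidability.
We show that it would give a zero test for elementary constants, for which Richardson's algorithm \cite{Ric} needs Schanuel's conjecture to guarantee termination.
Our reductions are computable, and we claim no bound on their running time.

\begin{theorem}\label{th:main}
Consider CTMDPs with rational rates, a rational time bound and timed policies, started in a state other than $\good$.
\begin{enumerate}
\item[(1)] The optimal probabilities are exactly the numbers in $\K\cap[0,1)$.
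Every rational number in $(0,1)$ occurs for an acyclic CTMDP that has an optimal policy with at most two switch points.
\item[(2)] The time-bounded reachability problem is Turing equivalent to the iterated Skolem problem.
The bounded continuous Skolem problem, the identity problem for real elementary constants, and the existence of a stationary optimal policy all reduce to it.
\item[(3)] Assume Schanuel's conjecture.
Then time-bounded reachability is decidable by zero tests of Richardson's type, without the first-order theory used in \cite{MSS}.
If all generator matrices are diagonalizable, then the optimal probability is zero or transcendental.
\end{enumerate}
\end{theorem}

\section{Continuous-Time Markov Decision Processes and the Skolem Field}

\begin{definition}
A CTMDP has a finite state set $S=\{1,\dots,n\}\uplus\{\good\}$ and a finite non-empty set of actions $\mathcal D_s$ for each $s\in S$.
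For $a\in\mathcal D_s$ and $s'\neq s$ it has a rational rate $\Qb^a(s,s')\ge0$, and we put $\Qb^a(s,s)=-\sum_{s'\ne s}\Qb^a(s,s')$.
All rates out of $\good$ are zero.
A \emph{decision vector} $\dv\in\prod_s\mathcal D_s$ determines the \emph{generator matrix} $\Qb^\dv$ with rows $\Qb^{\dv(s)}(s,\cdot)$.
\end{definition}

Draw an edge from $s$ to $s'\neq s$ if some action gives it a positive rate.
The CTMDP is \emph{acyclic} if this graph has no cycle, and \emph{proper} if every state has a path to $\good$.

As in \cite{MSS}, a policy is a measurable map from time to decision vectors.
Let $W_s(t)$ be the supremum over all policies of the probability of reaching $\good$ from $s$ within time $t$.
For $s\ne\good$ and $t>0$ we have $W_s(t)<1$, and $W_s(t)>0$ exactly when $s$ has a path to $\good$.
Multiplying all rates by $B$ changes the time bound $B$ to $1$.

\begin{problem}[Time-Bounded Reachability]\label{p:reach}
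Given a CTMDP, a rational $B>0$ and a rational vector $r\in[0,1]^n$, decide whether $W_s(B)>r(s)$ for all $s\in\{1,\dots,n\}$.
\end{problem}

\begin{theorem}[\cite{Miller,BS,RS}]\label{th:miller}
The vector $W$ is the unique solution of
\begin{equation}\label{eq:bellman}
W_s'=\max_{a\in\mathcal D_s}\sum_{s'}\Qb^a(s,s')W_{s'},\qquad W_\good(0)=1,\quad W_s(0)=0\ \ (s\ne\good).
\end{equation}
Every interval $[0,B]$ splits into finitely many intervals on each of which a single decision vector attains all the maxima.
Playing that decision vector while the remaining time lies in its interval is optimal.
\end{theorem}

The times at which such a policy changes its decision vector are its \emph{switch points}.

Let $\E$ be the set of real functions that solve an equation $g^{(k)}+a_{k-1}g^{(k-1)}+\dots+a_0g=0$ with rational coefficients and rational initial values at $0$.
These are the inputs of the bounded continuous Skolem problem, which asks whether $g$ has a zero in $(0,B)$.
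The variant in \cite{MSS} asks for a zero at which $g$ changes sign.
Let $\Eac\subseteq\E$ consist of the rational linear combinations of the functions $t^ke^{qt}$ with $q\in\Q$.
The entries of $e^{\Qb^\dv t}$ lie in $\E$.
For an acyclic CTMDP they lie in $\Eac$, since $\Qb^\dv$ is then triangular in a suitable order of the states.

Both $\E$ and $\Eac$ are $\Q$-algebras, closed under differentiation, integration from $0$, and $g(t)\mapsto g(qt)$ for $q\in\Q$.
For a ring $\Q\subseteq R\subseteq\R$, let $\E(R)$ be the set of $R$-linear combinations of members of $\E$.

\begin{definition}\label{def:K}
The \emph{Skolem field} $\K$ is the smallest subfield of $\R$ with the following property: if $\tau$ is a real zero of a non-zero function in $\E(\K)$, then $g(\tau)\in\K$ for all $g\in\E$.
The field $\Kac$ is defined in the same way from $\Eac$.
\end{definition}

Elements of $\K$ have finite descriptions.
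An \emph{expression} in $\tau_1,\dots,\tau_j$ is a polynomial over $\Q$ in numbers $g(\tau_i)$ with $g\in\E$ and $i\le j$.
A \emph{description} consists of pairs $(F_1,I_1),\dots,(F_m,I_m)$ and an expression $x$ in $\tau_1,\dots,\tau_m$, where
\begin{itemize}
\item $F_j$ is a linear combination of members of $\E$ whose coefficients are expressions in $\tau_1,\dots,\tau_{j-1}$;
\item $I_j$ is a closed rational interval on which $F_j'$ has no zero and at whose ends $F_j$ has strictly opposite signs;
\item $\tau_j$ is the zero of $F_j$ in $I_j$.
\end{itemize}
The numbers $x$ that have a description are exactly the elements of $\K$.
Indeed, they form a subring of $\K$.
It is a field because $1/x$ is a simple zero of $xt-1$.
It has the property in Definition~\ref{def:K} because every zero of a non-zero analytic function is a simple zero of that function or of one of its derivatives.

\begin{problem}[Iterated Skolem Problem]\label{p:zero}
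Given a description of $x\in\K$, decide whether $x=0$.
\end{problem}

The input is assumed to be a valid description.
A described number can be computed to any precision, so an oracle for Problem~\ref{p:zero} also gives its sign.

\begin{remark}\label{rem:elementary}
A \emph{real elementary constant} is a well-defined expression built from rationals by field operations, $\exp$, $\log$, $\sin$, $\cos$ and $\arctan$.
The identity problem asks whether it equals zero.
Such an expression converts effectively into a description, because $x$, $\log x$ and $\arctan x$ are simple zeros of $t-x$, $e^t-x$ and $\sin t-x\cos t$.
Expressions without trigonometric functions give descriptions over $\Eac$.
\end{remark}

\section{Upper Bound: Computing the Optimal Probability}\label{sec:upper}

\subsection{Zeros and Switch Points}

\begin{lemma}\label{lem:zeros}
Given $F\in\E(\K)$, a bounded closed rational interval and an oracle for Problem~\ref{p:zero}, one can decide whether $F\equiv0$.
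If it is not, one can compute descriptions of all zeros of $F$ in the interval.
\end{lemma}

\begin{proof}
Compute a linear differential equation for $F$, of order $N$ say.
Then $F\equiv0$ if and only if $F(0)=\dots=F^{(N-1)}(0)=0$.
Otherwise $F,\dots,F^{(N-1)}$ have no common zero.
By compactness, a numerical search splits the interval into closed rational pieces on each of which one of these derivatives has no zero.

On each piece, descend from that derivative to $F$.
Suppose we have the zeros of $F^{(k+1)}$, and add the two ends of the piece.
The oracle sorts these points and gives the sign of $F^{(k)}$ at each of them.
Between consecutive points $F^{(k)}$ is strictly monotone, so it has a zero there exactly when the two signs are strictly opposite.
Such a zero is simple, and an isolating interval for it can be found numerically.
\end{proof}

\begin{theorem}\label{th:upper}
For rational $B>0$ we have $W_s(B)\in\K$, and $W_s(B)\in\Kac$ if the CTMDP is acyclic.
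A description of $W_s(B)$ can be computed with an oracle for Problem~\ref{p:zero}.
\end{theorem}

\begin{proof}
Put $t_0=0$, and suppose we have descriptions of $t_j<B$ and $W(t_j)$.
For each decision vector $\dv$ let $X^\dv(t)=e^{\Qb^\dv(t-t_j)}W(t_j)$.
As in \cite{MSS}, consider the \emph{gap functions}
\[
\sum_{s'}\bigl(\Qb^{\dv(s)}(s,s')-\Qb^a(s,s')\bigr)X^\dv_{s'}(t)\qquad(s\in S,\ a\in\mathcal D_s).
\]
They lie in $\E(\K)$, and $X^\dv$ solves the differential equation \eqref{eq:bellman} on an interval exactly when they are all non-negative there.
By Lemma~\ref{lem:zeros} we can compute the largest $t^\dv\in[t_j,B]$ such that they are non-negative on $(t_j,t^\dv)$.
By Theorem~\ref{th:miller} some $\dv$ has $t^\dv>t_j$.
Choose one and put $t_{j+1}=t^\dv$.
Then $W=X^\dv$ on $[t_j,t_{j+1}]$, and $t_{j+1}$ is either $B$ or a zero of a non-zero gap function.
This gives descriptions of $t_{j+1}$ and $W(t_{j+1})$.

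For termination, let $t_j\in[b,b')$, where $[b,b']$ is one of the intervals of Theorem~\ref{th:miller}.
There $W$ is analytic, so $W=X^\dv$ on all of $[t_j,b']$, and $t_{j+1}\ge b'$.
In the acyclic case only functions from $\Eac$ are used.
\end{proof}

\subsection{Diagonalizable Generators}

The irrationality asked about in \cite{MSS} does hold, conditionally, when no generator has a non-trivial Jordan block.

\begin{conjecture}[Schanuel]
If $\beta_1,\dots,\beta_k\in\mathbb C$ are linearly independent over $\Q$, then $\trdeg_\Q\Q(\beta_1,\dots,\beta_k,e^{\beta_1},\dots,e^{\beta_k})\ge k$.
\end{conjecture}

\begin{theorem}\label{th:diag}
Suppose that every $\Qb^\dv$ is diagonalizable over $\mathbb C$.
Let $s\neq\good$ and let $B>0$ be rational.
Under Schanuel's conjecture, $W_s(B)$ is zero or transcendental.
If all eigenvalues are rational, this holds unconditionally.
\end{theorem}

\begin{proof}
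Let $L$ be the number field generated by the eigenvalues.
Choose a $\Q$-basis $\omega_1,\dots,\omega_\nu$ of $L$ in which every eigenvalue has integer coordinates.
Let $t_1<\dots<t_k<t_{k+1}=B$ be the points from the previous proof.
Put $V_j=Lt_1+\dots+Lt_j$ and $E_j=\Qbar(e^v:v\in V_j)$.

The point $t_j$, for $j\le k$, is a zero of a non-zero function $\sum_\lambda c_\lambda e^{\lambda t}$ with $c_\lambda\in E_{j-1}$.
So $e^{\omega_1t_j},\dots,e^{\omega_\nu t_j}$ are algebraically dependent over $E_{j-1}$, and $\trdeg(E_j/E_{j-1})\le\nu-1$.
Also $E_j=E_{j-1}$ if $t_j\in V_{j-1}$.
With $d=\dim_LV_k$ we get $\trdeg E_k\le d(\nu-1)$.

Let $V=V_k+L$, $d'=\dim_LV$ and $E=\Qbar(e^v:v\in V)$.
Since $1\in V$, the field $\Q(V)$ has transcendence degree at most $d'-1$.
Schanuel's conjecture for a $\Q$-basis of $V$ gives $\trdeg E\ge d'\nu-(d'-1)=d'(\nu-1)+1$.
This excludes $V=V_k$.
So $d'=d+1$ and $\trdeg(E/E_k)\ge\nu$.
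Hence $e^{\omega_1B},\dots,e^{\omega_\nu B}$ are algebraically independent over $E_k$.
If $\nu=1$, then $E_k=\Qbar$ and this follows from the transcendence of $e$ alone.

On $[t_k,B]$ we have $W_s(t)=\sum_\lambda c_\lambda e^{\lambda t}$ with $c_\lambda\in E_k$.
If $W_s(B)$ is algebraic, then $c_\lambda=0$ for all $\lambda\ne0$, and so $W_s'(B)=0$.
The vector $U=W'$ is continuous, has $U(0)\ge0$, and satisfies an equation $U'=\Qb^\dv U$ on each piece.
Therefore $U\ge0$, and $e^{\kappa t}U_s(t)$ is non-decreasing when $\kappa$ bounds the exit rates.
It follows that $U_s=0$ on $[0,B]$, so $W_s(B)=0$.
\end{proof}

\section{Lower Bound: Iterated Skolem Problem}\label{sec:lower}

Call $f$ a \emph{value function} if $f=W_s$ for some proper CTMDP and some $s\ne\good$.
Put
\[
\cW=\{f(1): f\text{ a value function}\},\qquad \cS=\{c(1-w): c\in\Q_{>0},\ w\in\cW\}.
\]
Thus $\cS$ consists of the least probabilities of missing the deadline, up to a positive rational factor.

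\begin{theorem}\label{th:lower}
From a description of $x\in\K\cap(0,1)$ one can compute a proper CTMDP and a state $s$ with $W_s(1)=x$.
If the description is over $\Eac$, the CTMDP is acyclic.
\end{theorem}

We write the proof for $\E$.
For the acyclic statement, read $\Eac$ for $\E$ and require all CTMDPs and differential systems in this section to be acyclic.
Only Lemma~\ref{lem:split} can create a cycle, and it does not do so for $\Eac$.

\subsection{Combining CTMDPs}

For $\varphi:\{0,1\}^m\to\{0,1\}$, let $\tilde\varphi(p_1,\dots,p_m)$ be the probability that $\varphi=1$ on independent bits with means $p_1,\dots,p_m$.

\begin{lemma}\label{lem:combine}
Value functions are closed under rational convex combinations, and under $\tilde\varphi$ for every non-constant monotone $\varphi$.
Neither operation introduces new switch points.
\end{lemma}

\begin{proof}
Let $f_1,f_2$ belong to states $s_1,s_2$ of CTMDPs that share only $\good$.
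Let $\Lambda$ be a rational above all exit rates, and let $\alpha_1,\alpha_2\ge0$ be rationals with sum $1$.
Add a state $s_0$ whose actions are the pairs $(a_1,a_2)\in\mathcal D_{s_1}\times\mathcal D_{s_2}$.
Its rate to a state $y$ is $\sum_i\alpha_i\bigl(\Qb^{a_i}(s_i,y)+\Lambda\,[y=s_i]\bigr)$.
These rates are non-negative and sum to $\Lambda$.
By \eqref{eq:bellman},
$W_{s_0}'=\sum_i\alpha_i(f_i'+\Lambda f_i)-\Lambda W_{s_0}$, so $W_{s_0}=\alpha_1f_1+\alpha_2f_2$.

For $\tilde\varphi$, run $m$ CTMDPs in parallel.
States and actions are tuples, and one component moves at a time.
Merge into $\good$ all tuples $x$ for which $\varphi([x_1=\good],\dots,[x_m=\good])=1$.
Put $V_x=\tilde\varphi(W_{x_1},\dots,W_{x_m})$.
By monotonicity $V_x\equiv1$ on the merged tuples, and $V_x(0)=0$ on the others.
The function $\tilde\varphi$ is affine and non-decreasing in each argument, and the rows of a generator sum to zero.
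Hence
\[
V_x'=\sum_i\partial_i\tilde\varphi\cdot\max_a\sum_y\Qb^a(x_i,y)W_y=\sum_i\max_a\sum_y\Qb^a(x_i,y)V_{x[i\mapsto y]},
\]
which is \eqref{eq:bellman} for the product.
The product is proper because $\varphi(1,\dots,1)=1$.
Its initial tuple is not merged because $\varphi(0,\dots,0)=0$.
In both constructions a tuple of maximizing actions is maximizing.
\end{proof}

In particular $\cW$ is closed under $w_1w_2$ and $1-(1-w_1)(1-w_2)$, and $\cS$ is closed under sums and products.

\begin{definition}
A \emph{min-system} is a finite system
\[
Z_i'=\min_{a\in A_i}\sum_jM^a_{ij}Z_j
\]
with finite non-empty sets $A_i$, rational coefficients satisfying $M^a_{ij}\ge0$ for $j\ne i$, and positive rational initial values.
Its \emph{growth} is $\max_{i,a}\sum_jM^a_{ij}Z_j(0)/Z_i(0)$.
We write $\cZ$ for the set of all components of solutions of min-systems.
\end{definition}

\begin{lemma}\label{lem:embed}
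If a rational $\Lambda$ exceeds the growth of a min-system, then $1-e^{-\Lambda t}Z_i(t)/Z_i(0)$ is a value function for every $i$.
\end{lemma}

\begin{proof}
Take the indices $i$ as states, with actions $A_i$.
Under action $a$, let the rate from $i$ to $j\ne i$ be $M^a_{ij}Z_j(0)/Z_i(0)$.
Let the rate to $\good$ be $\Lambda-\sum_jM^a_{ij}Z_j(0)/Z_i(0)$, which is positive.
The diagonal entry is then $M^a_{ii}-\Lambda$, and substitution shows that the stated functions satisfy \eqref{eq:bellman}.
\end{proof}

Conversely, the functions $1-W_s$ for $s\neq\good$ solve a min-system.
So $\cZ$ consists of the functions $ce^{\Lambda t}(1-f)$ with $c\in\Q_{>0}$, $\Lambda\in\Q$ and $f$ a value function.
Each member of $\cZ$ has this form for every sufficiently large $\Lambda$.
By Lemma~\ref{lem:combine}, $\cZ$ is a set of positive functions closed under sums and products.

The next lemma is a form of the sign-splitting construction of \cite{AAOW,MSS}.

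\begin{lemma}\label{lem:split}
For every $g\in\E$ there are rationals $K,\Lambda>0$ with $Ke^{\Lambda t}+g\in\cZ$.
\end{lemma}

\begin{proof}
Write $g=X_1$, where $X'=AX$ and $A$, $X(0)$ are rational.
For $g\in\Eac$ we can take $A$ triangular: factor an annihilating operator as $\prod_i(\frac{d}{dt}-q_i)$ and put $X_{i+1}=X_i'-q_iX_i$.
Let $Y_0=Ke^{\Lambda t}$ and $Y_i^\pm=Y_0\pm X_i$.
Then
\[
(Y_i^\pm)'=A_{ii}Y_i^\pm+\sum_{j\ne i,\ A_{ij}\neq 0}|A_{ij}|\,Y_j^{\pm\sgn A_{ij}}+\Bigl(\Lambda-A_{ii}-\sum_{j\ne i}|A_{ij}|\Bigr)Y_0 .
\]
For large $K$ and $\Lambda$ this is a min-system with one action for each component.
\end{proof}

\subsection{Rational Values}

Let $\A$ be the $\Q$-span of the numbers $e^{-\mu}$ with $\mu\in\Q_{>0}$.
It is closed under products and does not contain $1$.
We first realize its positive elements by Markov chains.
The proof uses a dominant pole and a chain of delays, as is common for phase-type distributions \cite{OC}.
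The dominant term is chosen to vanish at the deadline.

\begin{lemma}\label{lem:chain}
Every positive element of $\A$ lies in $\cS$, by means of a CTMDP with one action in each state.
\end{lemma}

\begin{proof}
Let $x=\sum_{j=1}^mc_je^{-\mu_j}>0$.
Choose a rational $\Lambda>\max_j\mu_j$, put $\rho_j=\Lambda-\mu_j$, and choose rationals $\max_j\rho_j<\rho<\lambda<\Lambda$.
Define
\[
\alpha=e^{\rho t},\qquad\omega=(t-1)e^{\rho t},\qquad v_j=\omega/m+c_je^{\rho_jt},\qquad z=\sum_jv_j .
\]
Then $z(1)=e^\Lambda x$, and
\[
\alpha'=\rho\alpha,\qquad\omega'=\rho\omega+\alpha,\qquad v_j'=\rho_jv_j+\bigl((\rho-\rho_j)\omega+\alpha\bigr)/m .
\]
The $N$-th derivatives satisfy the same equations.
We have $\omega^{(N)}(0)=(N-\rho)\rho^{N-1}$.
So for $y\in\{\alpha,\omega,v_1,\dots,v_m\}$, the rational number $y^{(N)}(0)$ is positive for large $N$, and $y^{(N+1)}(0)/y^{(N)}(0)\to\rho$.
Thus for large $N$ the $N$-th derivatives solve a min-system of growth less than $\Lambda$.

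Put $y_N=z^{(N)}=\sum_jv_j^{(N)}$ and $\kappa=y_N(0)$.
Add components $y_0,\dots,y_{N-1}$ with $y_k'=y_{k+1}$ and $y_k(0)=\kappa\lambda^{k-N}$.
The growth stays below $\Lambda$, and $y_0-z$ is a polynomial over $\Q$.
Since $\kappa=O(N\rho^N)$,
\[
y_0(1)\le\kappa\lambda^{-N}e^\lambda+\sum_{k\ge N}\frac{z^{(k)}(0)}{k!}\longrightarrow0\qquad(N\to\infty).
\]
So for large $N$ the number $z(1)-y_0(1)$ is a positive rational.
Increase $y_0(0)$ by this amount, which does not increase the growth.
Now $y_0(1)=e^\Lambda x$, and Lemma~\ref{lem:embed} gives $x\in\cS$.
\end{proof}

\begin{lemma}\label{lem:gadget}
$e^{1/4}\in\cS$, by means of an acyclic CTMDP with at most two switch points.
\end{lemma}

\begin{proof}
Consider the min-system
\begin{align*}
C'&=0,& C(0)&=1,& E'&=-E,& E(0)&=1,\\
v'&=-v+20C+E,& v(0)&=20,& z'&=\min(a_2,b_2),& z(0)&=160000,\\
a_1'&=\min(20C+E,\,v),& a_1(0)&=400,& b_1'&=20C+E,& b_1(0)&=400,\\
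a_2'&=a_1,& a_2(0)&=8002,& b_2'&=b_1,& b_2(0)&=8000.
\end{align*}
Its growth is $21/400<1/12$.
We have $E=e^{-t}$ and $v=20+te^{-t}$.
Writing $y^+=\max(y,0)$, we get $(b_1-a_1)'=(1-t)^+e^{-t}$.
So $b_1-a_1$ equals $te^{-t}$ for $t\le1$, and it equals $1/e$ for $t\ge1$.
Hence $a_2-b_2$ is positive on $[0,1]$, and
\[
a_2-b_2=(3+e-t)/e\qquad(t\ge1).
\]
The two minima therefore switch at $t=1$ and at $t=3+e<6$.
The function $b_2-e^{-t}$ is a polynomial over $\Q$, so
\[
z(6)=z(0)+\int_0^6b_2\,dt-\frac{(3-e)^2}{2e}\ \in\ -\frac e2+\Q+\A .
\]
Apply Lemma~\ref{lem:embed} with $\Lambda=1/12$ and multiply all rates by $6$.
This shows that $p=e^{-1/2}z(6)$ lies in $\cS$, and we have $p\in-\frac12e^{1/2}+\A$.

Choose a rational $r$ slightly above $2e^{3/4}$, so that $u=re^{-1}-2e^{-1/4}$ satisfies $0<pu<e^{1/4}$.
Expanding the product gives $pu\in e^{1/4}+\A$.
By Lemma~\ref{lem:chain}, both $u$ and $e^{1/4}-pu$ lie in $\cS$.
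Hence so does $pu+(e^{1/4}-pu)=e^{1/4}$.
\end{proof}

\begin{corollary}\label{cor:rational}
\begin{enumerate}
\item[(a)] $Z(1)\in\cS$ for every $Z\in\cZ$.
\item[(b)] $g(1)\in\cS+\Q$ for every $g\in\E$.
\item[(c)] Every rational number in $(0,1)$ lies in $\cW$, by means of an acyclic CTMDP with at most two switch points.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:gadget}, $e^N\in\cS$ for every positive integer $N$.

(a) For large $N$ we have $e^{-N}Z(1)\in\cS$ by Lemma~\ref{lem:embed}. Multiply by $e^N$.

(b) By Lemma~\ref{lem:split} and (a), $Ke^\Lambda+g(1)\in\cS$.
Take a rational $K'>Ke^\Lambda$ and an integer $N>\Lambda$.
Then $e^{-N}(K'-Ke^\Lambda)$ is a positive element of $\A$, so $K'-Ke^\Lambda\in\cS$.
Adding the two gives $K'+g(1)\in\cS$.

(c) Since $1=e^{1/4}e^{-1/4}\in\cS$, some rational $w$ lies in $\cW$.
So do $w^k$ and $1-(1-w)^k$, which tend to $0$ and $1$.
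Take rational convex combinations.
By Lemma~\ref{lem:combine}, the only switch points are those of Lemma~\ref{lem:gadget}.
\end{proof}

\subsection{Critical Values Generate the Skolem Field}

Let $R_0=\{g(1):g\in\E\}$.
This ring contains $g(q)$ for all $g\in\E$ and $q\in\Q$.
For a ring $R\supseteq R_0$, the set $\E(R)$ is closed under rational shifts of $t$, because $g(t+q)$ solves the same equation as $g$ and has its initial values in $R_0$.

If $\tau$ is a simple real zero of some function in $\E(R)$, put
\[
R\crit\tau=\{H(\tau): H\in\E(R),\ H'(\tau)=0\}.
\]
By the product rule this is a ring, and it contains $R$.

\begin{lemma}\label{lem:tower}
Every $x\in\K$ lies in a ring obtained from $R_0$ by finitely many steps $R\mapsto R\crit\tau$.
\end{lemma}

\begin{proof}
Let $\tau$ be a simple zero of $F\in\E(R)$, and put $\beta=F'(\tau)^2>0$.
For $g\in\E$ define
\[
H_g=g\,(F')^2-(g'F'+2gF'')\,F .
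\]
Then $H_g'=-(g'F'+2gF'')'\,F$ vanishes at $\tau$, and $H_g(\tau)=\beta g(\tau)$.
So $\beta g(\tau)\in R\crit\tau$ for all $g\in\E$, and in particular $\beta\in R\crit\tau$.
The point $1/\beta$ is a simple zero of $\beta t-1$.
At that point $2t-\beta t^2$ has derivative zero and value $1/\beta$.
Hence $R\crit\tau\crit{1/\beta}$ contains every $g(\tau)$.
Apply this in turn to the zeros $\tau_1,\dots,\tau_m$ of a description of $x$.
\end{proof}

\subsection{Cancelling the Unwanted Terms}

In this subsection, members of $\cZ$ are restricted to $[0,1]$.
Let $\cP$ be the set of minima of finitely many members of $\cZ$.
It is closed under sums, minima, and multiplication by members of $\cZ$.
If $u\in\cP$, then $1+\int_0^tu\in\cZ$, since this adds one component to a min-system.

A \emph{stage} is a pair $(R,b)$ of a ring $R_0\subseteq R\subseteq\R$ and a rational $b\in(0,1)$.
A continuous function $v$ is \emph{$(R,b)$-tame} if
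\[
\int_0^pg\,v\,dt\in R\qquad\text{for all }g\in\E\text{ and all rational }p\in[b,1].
\]
An \emph{$(R,b)$-signal} is a difference $u-v$ in which $u,v\in\cP$ are \emph{both} $(R,b)$-tame.
Requiring this of $u$ and $v$ separately is what confines the unwanted terms to $R$.
Tame functions and signals remain so when $R$ or $b$ increases.

\begin{lemma}\label{lem:signals}
\begin{enumerate}
\item[(a)] The $(R,b)$-signals include $\E$.
They are closed under sums, multiplication by members of $\E$, and integration from $0$.
\item[(b)] If $h$ is an $(R,b)$-signal and $h^+$ is $(R,b)$-tame, then $h^+$ is an $(R,b)$-signal.
In particular $(t-q)^+$ and $(q-t)^+$ are signals for all $q\in\Q$.
\item[(c)] For every $(R,b)$-signal $h$ there is $y\in R$ with $y-\int_0^1h^+\,dt\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The tame functions include $\E$, and they are closed under sums and multiplication by $\E$.
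They are also closed under integration: with $G=\int_0^tg$,
\[
\int_0^pg(t)\int_0^tv(\xi)\,d\xi\,dt=G(p)\int_0^pv\,dt-\int_0^pG\,v\,dt\in R .
\]
By Lemma~\ref{lem:split}, each $g\in\E$ equals $g_1-g_2$ with $g_1,g_2\in\E\cap\cZ$, so $g$ is a signal.
For a signal $h=u-v$ we have $gh=(g_1u+g_2v)-(g_1v+g_2u)$ and $\int_0^th=(1+\int_0^tu)-(1+\int_0^tv)$.

(b) We have $h^+=u-\min(u,v)$, and $\min(u,v)=u-h^+$ is tame.
The functions $(t-q)^+$ and $(q-t)^+$ are tame because integrals of members of $\E$ between rational limits lie in $R_0$.

(c) Put $y=1+\int_0^1u\,dt\in R$.
Then $y-\int_0^1h^+\,dt=1+\int_0^1\min(u,v)\,dt$, which lies in $\cS$ by Corollary~\ref{cor:rational}(a).
\end{proof}

Call a stage $(R,b)$ \emph{complete} if
\begin{enumerate}
\item[(A)] $R\subseteq\cS+\Q$, and
\item[(B)] for every $x\in R$ there is an $(R,b)$-signal $\sigma_x$ that equals $x$ on $[b,1]$.
\end{enumerate}
Condition (A) lets us cancel any element of $R$.
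Condition (B) lets us use it as a coefficient at later times.

The stage $(R_0,\frac12)$ is complete.
Condition (A) is Corollary~\ref{cor:rational}(b).
For (B), write $x=g(\frac12)$ with $g\in\E$.
By Taylor's formula we can take
\[
\sigma_x(t)=g(0)+\tfrac12g'(0)+\int_0^t(\tfrac12-\xi)^+g''(\xi)\,d\xi .
\]

\begin{proposition}\label{prop:step}
Let $(R,b)$ be complete, and let $\tau$ be a simple real zero of $F\in\E(R)$.
Then $(R\crit\tau,b')$ is complete for some rational $b'\in(b,1)$.
\end{proposition}

\begin{proof}
A rational shift of $t$ changes neither $\E(R)$ nor $R\crit\tau$, so we may assume that $b<\tau<1$.
Since $(F^2)''(\tau)=2F'(\tau)^2>0$, there are rationals $b<q<\tau<b'<1$ with $(F^2)''>0$ on $[q,b']$.

Let $x=H(\tau)$, where $H\in\E(R)$ and $H'(\tau)=0$.
Replace $H$ by $H-KF^2$ for a large rational $K$.
This preserves $H(\tau)$ and $H'(\tau)$, and it makes $H''<0$ on $[q,b']$.
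Thus $H'>0$ on $[q,\tau)$ and $H'<0$ on $(\tau,b']$.

Write $H'=\sum_ix_ig_i$ with $x_i\in R$ and $g_i\in\E$, and put
\[
h=\sum_i\sigma_{x_i}g_i+L\,(q-t)^+-L\,(t-b')^+
\]
with $L\in\Q$.
This is an $(R,b)$-signal, and it equals $H'$ on $[q,b']$.
The first sum is continuous, positive at $q$ and negative at $b'$.
So for large $L$ we have $h>0$ on $[0,q]$ and $h<0$ on $[b',1]$.
Then $h^+$ equals $h$ before $\tau$ and vanishes after $\tau$.

Let $g\in\E$, and choose $G\in\E(R)$ with $G'=gH'$.
For every $p\in[b',1]$,
\begin{equation}\label{eq:moment}
\int_0^pg\,h^+\,dt=\Bigl(\int_0^qg\,h\,dt-G(q)\Bigr)+G(\tau).
\end{equation}
The bracket lies in $R$, because $h$ is $(R,b)$-tame and $q\ge b$ is rational.
Since $G'(\tau)=0$, we have $G(\tau)\in R\crit\tau$.
So $h^+$ is $(R\crit\tau,b')$-tame, and it is an $(R\crit\tau,b')$-signal by Lemma~\ref{lem:signals}(b).

Take $g=1$ and $G=H$ in \eqref{eq:moment}.
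This gives $y_0\in R$ with $\int_0^ph^+\,dt=y_0+x$ for all $p\in[b',1]$.
The signal $\int_0^th^+-\sigma_{y_0}$ proves (B) for $x$.
By Lemma~\ref{lem:signals}(c), applied at the stage $(R,b)$, there is $y\in R$ with $y-y_0-x\in\cS$.
By (A) for $R$ we have $y_0-y\in\cS+\Q$.
Adding the two gives $-x\in\cS+\Q$.
Since $x$ was an arbitrary element of the ring $R\crit\tau$, condition (A) follows.
\end{proof}

\begin{proposition}\label{prop:affine}
For every $x\in\K$ and every sufficiently small rational $c>0$ we have $\frac12+cx\in\cW$.
A bound on $c$, and the corresponding CTMDPs, can be computed from a description of $x$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tower} and Proposition~\ref{prop:step}, $-x\in\cS+\Q$.
So $r+c_0x\in\cW$ for some rationals $r$ and $c_0>0$.
For small rational $\alpha>0$, the rational number $r'=(\frac12-\alpha r)/(1-\alpha)$ lies in $(0,1)$, and hence in $\cW$.
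Then $\alpha(r+c_0x)+(1-\alpha)r'=\frac12+\alpha c_0x$ lies in $\cW$.

For effectiveness, represent an element of $R_0$ by its function $g$.
Represent an element of $R\crit\tau$ by its function $H$, whose coefficients are represented recursively.
The equation $H'(\tau)=0$ always holds by construction and is never tested.
With each tame function keep a procedure that, given $g$ and $p$, returns a representation of the integral in the definition of tameness.
The proof of Lemma~\ref{lem:signals} and formula \eqref{eq:moment} supply these procedures.
All remaining choices are of integers or rationals subject to strict inequalities between computable numbers, or between computable functions on compact rational intervals.
Such choices can be found by search.
\end{proof}

\subsection{Amplification}

It remains to remove the factor $c$.
We use monotone amplification in the manner of Moore and Shannon \cite{MS}, together with the Bernstein representation familiar from Bernoulli factories \cite{NP}.

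\begin{lemma}\label{lem:bernstein}
Let $G\in\Q[y_1,\dots,y_m]$ satisfy $0<G<1$ and $\partial_iG>0$ on $[0,1]^m$ for all $i$.
Then $G(p)\in\cW$ for every $p\in\cW^m$.
\end{lemma}

\begin{proof}
For $N\ge\deg G$ there are unique rationals $b_k$ with
\[
G(y)=\sum_{k\in\{0,\dots,N\}^m}b_k\prod_i\binom N{k_i}y_i^{k_i}(1-y_i)^{N-k_i}.
\]
For a monomial $y^j$ in one variable, the coefficient is $\binom kj/\binom Nj=(k/N)^j+O(1/N)$.
So $b_k=G(k/N)+O(1/N)$, uniformly in $k$.
The numbers $N(b_{k+e_i}-b_k)$ are Bernstein coefficients of $\partial_iG$, and they satisfy the analogous estimate.
Hence, for large $N$, the $b_k$ lie in $(0,1)$ and increase strictly in each coordinate of $k$.

Let $\beta_0<\dots<\beta_J$ be their distinct values.
Take $N$ independent bits of mean $p_i$ for each $i$, and let $X_i$ be their sum.
Then
\[
G(p)=\mathbb E\,b_X=\beta_0+\sum_{j=1}^J(\beta_j-\beta_{j-1})\Pr(b_X\ge\beta_j).
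\]
Each event $b_X\ge\beta_j$ is a non-constant monotone function of the bits, so its probability lies in $\cW$ by Lemma~\ref{lem:combine}.
Thus $G(p)$ is a rational convex combination of these probabilities and the rational number $\beta_0/(1-\beta_J+\beta_0)\in(0,1)$.
The latter lies in $\cW$ by Corollary~\ref{cor:rational}(c).
\end{proof}

An affine map of slope $1/c$ leaves $[0,1]$, so the lemma does not apply to it.
We avoid this by placing the inputs on a small circle.
The polynomial then has to be affine only on that circle.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Choose a rational $\kappa$ with $|x-\frac12|<\kappa<\frac12$, and put
\[
z_1=(x-\tfrac12)/\kappa,\qquad z_2=\sqrt{1-z_1^2},\qquad z_3=-z_1-z_2 .
\]
These numbers have descriptions.
By Proposition~\ref{prop:affine} there is a rational $c\in(0,\frac12)$ with $p_i=\frac12+cz_i\in\cW$ for $i=1,2,3$.

Choose $P\in\Q[\varrho]$ with $P(1)=1$ and $\kappa\sqrt\varrho\,|P(\varrho)|<\frac12$ for $0\le\varrho\le1/(2c^2)$.
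To obtain it, approximate $\min(1,\varrho^{-1/2})$ uniformly and adjust the constant term.
With $\zeta_i=(y_i-\frac12)/c$, define
\[
G_0(y)=\tfrac12+\kappa\,\zeta_1P(\zeta_1^2+\zeta_2^2),\qquad \ell(y)=y_1+y_2+y_3-\tfrac32 .
\]
Then $0<G_0<1$ on $[0,1]^3$, $G_0(p)=x$ and $\ell(p)=0$.

Let $\theta(u)=1/(1+e^{-u})$.
For large $L$, the smooth function $\theta(\theta^{-1}(G_0)+L\ell)$ has values in $(0,1)$ and positive partial derivatives on the cube.
It equals $G_0+\ell\,T_0$, where
\[
T_0=L\int_0^1\theta'\bigl(\theta^{-1}(G_0)+uL\ell\bigr)\,du
\]
is smooth.
Approximate $T_0$ in the $C^1$ norm by a polynomial $T$ over $\Q$.
For a close enough approximation, $G=G_0+\ell\,T$ satisfies the hypotheses of Lemma~\ref{lem:bernstein}.
Hence $x=G(p)\in\cW$.

To compute the CTMDP, enumerate $P$ with $P(1)=1$, $T$ and $N$, until the Bernstein coefficients of $G$ lie in $(0,1)$ and increase strictly.
\end{proof}

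\begin{proof}[Proof of Theorem~\ref{th:main}]
Part (1) follows from Theorems~\ref{th:upper} and~\ref{th:lower} and Corollary~\ref{cor:rational}(c).
The value $0$ occurs when $\good$ is unreachable.

For (2), Theorem~\ref{th:upper} reduces Problem~\ref{p:reach} to Problem~\ref{p:zero}.
Conversely, given $x\in\K$, Proposition~\ref{prop:affine} yields a proper CTMDP with $W_s(1)=\frac12+cx$.
Put $r(s)=\frac12$, and put $r(s')=0$ for the other states.
Since the CTMDP is proper, this is a positive instance of Problem~\ref{p:reach} exactly when $x>0$.
The instances for $x$ and $-x$ together decide whether $x=0$.

The other three problems reduce to Problem~\ref{p:zero}.
For the bounded continuous Skolem problem, use Lemma~\ref{lem:zeros}; the parity of the order of a zero tells whether the sign changes there, so both variants are covered.
For elementary constants, use Remark~\ref{rem:elementary}.
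A stationary policy is optimal exactly when $W(B)=e^{\Qb^\dv B}W(0)$ for some $\dv$, which can be tested by Theorem~\ref{th:upper}.

Part (3) follows from (2), Theorem~\ref{th:diag}, and Theorem~\ref{th:sc} below.
\end{proof}

The acyclic versions of the same statements give the following.

\begin{corollary}
For acyclic CTMDPs with rational rates and time bound, the optimal probabilities from states other than $\good$ are exactly the numbers in $\Kac\cap[0,1)$.
Problem~\ref{p:reach} for acyclic CTMDPs is Turing equivalent to Problem~\ref{p:zero} for descriptions over $\Eac$.
In particular, zero testing for real constants built from rationals by field operations, $\exp$ and $\log$ reduces to it.
\end{corollary}

\section{Appendix: A Direct Algorithm from Schanuel's Conjecture}

A description is a non-singular system of exponential equations, so Richardson's zero test \cite{Ric} applies to it.
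The next theorem is therefore not new.
We include a short proof, along the lines of \cite{Ric} and of the argument for existential sentences in \cite{MW}, so that the decision procedure for CTMDPs depends only on Schanuel's conjecture, Theorem~\ref{th:miller} and standard facts.

\begin{theorem}\label{th:sc}
Under Schanuel's conjecture, Problem~\ref{p:zero} is decidable.
\end{theorem}

\begin{proof}
If $x\ne0$, approximation detects this.
We describe a search, run in parallel, that detects $x=0$.

Write each member of $\E$ in the description as $\sum_\lambda p_\lambda(t)e^{\lambda t}$, with algebraic exponents and coefficients.
Let $\alpha\in\mathbb C^N$ list the numbers $\tau_j$ and $\lambda\tau_j$.
It solves a system $P_i(z,e^z)=0$, $1\le i\le N$, where the $P_i$ are polynomials over $\Qbar$.
The system consists of the linear equations that define the $\lambda\tau_j$ and the equations $F_j(\tau_j)=0$.
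Eliminating the linear equations leaves a triangular Jacobian with diagonal entries $F_j'(\tau_j)\ne0$.
So $\alpha$ is a non-singular solution, and we can compute an open rational box $U$ in which it is the only solution.
Also $x=P_0(\alpha,e^\alpha)$ for a polynomial $P_0$ over $\Qbar$.

For an integer $N\times k$ matrix $A$, let $P_i^A(\zeta,\omega)\in\Qbar[\zeta,\omega^{\pm1}]$ be obtained from $P_i$ by substituting $A\zeta$ for $z$ and $\prod_l\omega_l^{A_{jl}}$ for $e^{z_j}$.
A \emph{certificate} consists of such a matrix, a set $J\subseteq\{1,\dots,N\}$ of size $k$, an element $D\in\Qbar[\zeta,\omega^{\pm1}]$ and a closed rational box $V\subseteq\mathbb C^k$, such that
\begin{itemize}
\item $D\,P_i^A$ lies in the ideal generated by $\{P_j^A:j\in J\}$, for $0\le i\le N$;
\item $AV\subseteq U$, and $D(\zeta,e^\zeta)$ has no zero on $V$;
\item the Newton--Kantorovich criterion proves that the equations $P^A_j(\zeta,e^\zeta)=0$, $j\in J$, have a solution in $V$.
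\end{itemize}
These conditions are semi-decidable.
If they hold, then all $P_i^A(\zeta,e^\zeta)$ vanish at that solution.
Its image under $A$ is therefore $\alpha$, and $x=0$.

Conversely, let $x=0$.
Let $\beta_1,\dots,\beta_k$ be a basis of the additive group generated by the entries of $\alpha$, and write $\alpha=A\beta$.
The matrix $A$ has rank $k$.
So for some $J$, the point $\beta$ is a non-singular solution of $P_j^A(\zeta,e^\zeta)=0$, $j\in J$.

Let $\mathfrak p$ be the prime ideal of all elements of $\Qbar[\zeta,\omega^{\pm1}]$ that vanish at $(\beta,e^\beta)$.
By Schanuel's conjecture, the localization at $\mathfrak p$ is a regular local ring of dimension at most $k$.
The $k$ elements $P_j^A$, $j\in J$, have linearly independent gradients at $(\beta,e^\beta)$.
They are thus independent modulo the square of the maximal ideal, and by Nakayama's lemma they generate that ideal.
All $P_i^A$ lie in $\mathfrak p$, so clearing denominators gives a suitable $D\notin\mathfrak p$.
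A small box $V$ around $\beta$ completes the certificate.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAOW}
S.~Akshay, T.~Antonopoulos, J.~Ouaknine, and J.~Worrell.
Reachability problems for Markov chains.
\emph{Information Processing Letters}, 115(2), 2015.

\bibitem{Aziz}
A.~Aziz, K.~Sanwal, V.~Singhal, and R.~Brayton.
Model-checking continuous-time Markov chains.
\emph{ACM Transactions on Computational Logic}, 1(1), 2000.

\bibitem{BHKH}
C.~Baier, H.~Hermanns, J.-P. Katoen, and B.~Haverkort.
Efficient computation of time-bounded reachability probabilities in uniform continuous-time Markov decision processes.
\emph{Theoretical Computer Science}, 345(1), 2005.

\bibitem{Bell}
P.~Bell, J.-C. Delvenne, R.~Jungers, and V.~Blondel.
The continuous Skolem--Pisot problem.
\emph{Theoretical Computer Science}, 411, 2010.

\bibitem{BS}
P.~Buchholz and I.~Schulz.
Numerical analysis of continuous time Markov decision processes over finite horizons.
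\emph{Computers \& Operations Research}, 38(3), 2011.

\bibitem{COW}
V.~Chonev, J.~Ouaknine, and J.~Worrell.
On the Skolem problem for continuous linear dynamical systems.
In \emph{ICALP}, 2016.

\bibitem{DP}
M.~Dantam and A.~Pouly.
On the decidability of reachability in continuous time linear time-invariant systems.
In \emph{HSCC}, 2021. arXiv:2006.09132.

\bibitem{FRSZ}
J.~Fearnley, M.~Rabe, S.~Schewe, and L.~Zhang.
Efficient approximation of optimal control for continuous-time Markov games.
\emph{Information and Computation}, 247, 2016. arXiv:1011.0397.

\bibitem{survey}
T.~Karimov, J.~Nieuwveld, J.~Ouaknine, M.~Vahanwala, and J.~Worrell.
Algorithmic applications of Schanuel's conjecture.
\url{https://people.mpi-sws.org/~mvahanwa/publications/schanuel-survey.pdf}.

\bibitem{MW}
A.~Macintyre and A.~J. Wilkie.
On the decidability of the real exponential field.
In \emph{Kreiseliana: About and Around Georg Kreisel}. A~K Peters, 1996.

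\bibitem{MSS}
R.~Majumdar, M.~Salamati, and S.~Soudjani.
On decidability of time-bounded reachability in CTMDPs.
In \emph{ICALP}, LIPIcs 168, article 133, 2020. arXiv:2006.05498.

\bibitem{Miller}
B.~L. Miller.
Finite state continuous time Markov decision processes with a finite planning horizon.
\emph{SIAM Journal on Control}, 6(2), 1968.

\bibitem{MS}
E.~F. Moore and C.~E. Shannon.
Reliable circuits using less reliable relays.
\emph{Journal of the Franklin Institute}, 262, 1956.

\bibitem{NP}
\c{S}.~Nacu and Y.~Peres.
Fast simulation of new coins from old.
\emph{Annals of Applied Probability}, 15(1A), 2005.

\bibitem{OC}
C.~A. O'Cinneide.
Characterization of phase-type distributions.
\emph{Stochastic Models}, 6(1), 1990.

\bibitem{PB}
J.~Piribauer and C.~Baier.
On Skolem-hardness and saturation points in Markov decision processes.
In \emph{ICALP}, 2020.

\bibitem{RS}
M.~Rabe and S.~Schewe.
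Finite optimal control for time-bounded reachability in CTMDPs and continuous-time Markov games.
\emph{Acta Informatica}, 48, 2011. arXiv:1004.4005.

\bibitem{Ric}
D.~Richardson.
How to recognize zero.
\emph{Journal of Symbolic Computation}, 24(6), 1997.

\end{thebibliography}

\end{document}
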